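# Limit laws for penalized splines with a data-driven number of knots

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study penalized splines of degree $p$ whose number of equidistant knots and penalty parameter are both chosen from the data, by generalized cross-validation or by restricted likelihood. We assume a regular design, independent sub-Gaussian errors, and a regression function with $p+2$ continuous derivatives that is not a polynomial of degree $p$ or less. For cross-validation we also need a generic boundary condition.

Both criteria select the small-knots side of the breakpoint of Claeskens et al. (2009). Cross-validation is efficient to first order, whereas likelihood loses an explicit logarithmic factor. In both cases the selected number of knots converges in total variation to a discrete normal law, whose spread is its centre to the power $3/4$, up to logarithms.

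Cross-validation favours knots that capture unusually much noise: adding one knot to its choice reduces the squared error with probability tending to one. We also obtain the pointwise limit laws of both estimators. After selection by likelihood, the usual confidence intervals have limiting coverage zero at almost every point where the $(p+1)$th derivative is nonzero.

*Some key words:* Extreme values; Generalized cross-validation; Mixed model; Number of knots; Penalized splines; Post-selection inference.

## 1. INTRODUCTION

A penalized spline has two tuning parameters, the number of knots $K$ and the penalty $\lambda$. Claeskens et al. (2009) showed that a single function $K_q$ of $K$, $\lambda$ and the sample size decides whether the estimator behaves like a regression spline or like a smoothing spline. For smooth functions the regression spline side has the better rate. They left open how to choose $K$ and $\lambda$ so as to reach that side, and what happens in the mixed model formulation. Schwarz & Krivobokova (2016), Xiao (2019) and Huang & Su (2021) refined the theory for deterministic tuning parameters.

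In practice, Ruppert (2002) selects both parameters by generalized cross-validation, and Kauermann & Opsomer (2011) use the mixed model likelihood. First-order optimality of cross-validation over discrete families goes back to Li (1987). Rousseau & Szabó (2017, 2020) studied likelihood-based choice of a sieve dimension, where logarithmic factors enter the rates and the inflation of credible sets. Kang (2021) adjusted confidence intervals for a search over the number of series terms.

Limit laws are available for continuous smoothing parameters. Härdle et al. (1988) treated kernel bandwidths, and Kou (2004) and Krivobokova (2013) treated $\lambda$. To our knowledge there is no corresponding law for a growing, data-driven number of knots, nor for the resulting estimator.

In this paper we obtain these laws for equidistant knots and smooth regression functions, under the assumptions of Section 2. They differ in kind from those for a bandwidth. Partitions into $K$ and $K+1$ intervals drift out of phase across the domain, so each $K$ contributes a fresh noise term to the criterion. The minimizer is therefore determined by an extreme value problem, and a Taylor expansion of the criterion does not describe it.

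## 2. ESTIMATION WITH SPLINES

### 2·1. *Notation and model assumptions*

We observe $Y_i=f(x_i)+\varepsilon_i$ at fixed points $x_1,\ldots,x_n\in[0,1]$. Fix a degree $p$ and a penalty order $1\le q\le p$, and write $m=p+1$ and $g=f^{(m)}$. We use the following assumptions.

(A1) The empirical distribution $Q_n$ of the design satisfies $d_n=\sup|Q_n-Q|=O(n^{-1/2}\log n)$, where $Q$ has a positive Lipschitz density $\rho$ on $[0,1]$.

(A2) The errors are independent, identically distributed and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

(A3) $f\in C^{m+1}[0,1]$ and $g\not\equiv0$.

(A4) At least one of $f^{(q)}(0)$ and $f^{(q)}(1)$ is nonzero.

Assumption (A1) holds almost surely for a random sample from $Q$. Assumption (A4) says that $f$ violates a natural boundary condition of the penalty. It is used only for cross-validation.

### 2·2. *Penalized splines and selection criteria*

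Let $S_K$ be the splines of degree $p$ with simple knots at $j/K$, so that $K$ counts the knot intervals. Put $J(u,v)=\int_0^1u^{(q)}v^{(q)}$ and $J(u)=J(u,u)$. We identify a function with its vector of values at the design points and write $\|\cdot\|$ for the Euclidean norm.

The estimator $\hat f_{K,\lambda}$ minimizes $\|Y-u\|^2+\lambda J(u)$ over $S_K$. Its loss is $L(K,\lambda)=\|\hat f_{K,\lambda}-f\|^2$. With basis vector $N(x)$, design matrix $N$ and penalty matrix $\Omega$, its hat matrix is $H=N(N^tN+\lambda\Omega)^{-1}N^t$. For $\lambda=0$ this is a projection $P_K$.

Let $0=s_1=\cdots=s_q<s_{q+1}\le\cdots\le s_{K+p}$ be the eigenvalues of $(N^tN)^{-1}\Omega$. Up to a bounded factor, the breakpoint parameter is
$$K_q=K(\lambda/n)^{1/(2q)}.$$

Fix $1/(2m+1)<\gamma<1/2$. We let $(\hat K,\hat\lambda)$ minimize, over $1\le K\le n^\gamma$ and $0\le\lambda\le\infty$, one of
$$\mathrm{GCV}=\frac{\|(I-H)Y\|^2}{(1-n^{-1}\mathrm{tr}H)^2},\qquad \mathrm{REML}=(n-q)\log\{Y^t(I-H)Y\}+\sum_{j>q}\log\Big(1+\frac1{\lambda s_j}\Big).$$
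The second is minus twice the profiled restricted loglikelihood, up to a constant. The fixed effects are the same for all $K$, so its values are comparable across $K$. For $\gamma>1/(2q+1)$ the search includes the usual tunings on both sides of the breakpoint. We write $\hat f$ and $\hat K_q$ for the selected estimator and its breakpoint parameter.

### 2·3. *Constants*

Let $B$ be the 1-periodic extension of $B_m/m!$, with $B_m$ the Bernoulli polynomial. Define
$$A=\int_0^1B^2\int_0^1g^2\rho,\qquad \psi_k(\xi)=\sum_{l\in\mathbb Z}\Big\{\frac{\sin\pi\xi}{\pi(\xi+l)}\Big\}^{2k},\qquad \omega=1-\int_0^1\frac{\psi_{2m}}{\psi_m^2}.$$
Then $0<\omega<1$. For linear splines, $\omega=(14-3\sqrt3)/70$.

The two criteria have different centres. For cross-validation put
$$K_0=(2mnA/\sigma^2)^{1/(2m+1)},\qquad a_0=1.$$
For likelihood, let $K_1$ be the smallest positive root of
$$\Big(\frac{K_0}K\Big)^{2m+1}=\log\frac{c_0n}{K^{2q+1}},\qquad c_0=\frac{J(f)}{\sigma^2}\exp\Big(\int_0^1\log\frac{\rho\,\psi_m}{\psi_{m-q}}-2q-1\Big),$$
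and let $a_1$ be the common value of the two sides. Thus
$$a_1\sim\frac{2(m-q)}{2m+1}\log n,\qquad K_1=K_0a_1^{-1/(2m+1)}.$$
We write $(K_*,a)$ for $(K_0,a_0)$ or $(K_1,a_1)$, according to the criterion.

Finally, let $W(u,v)$ be the kernel of the $L_2(\mathbb R)$ projection onto splines of degree $p$ with integer knots. The function $w(u)=W(u,u)$ is positive, continuous and 1-periodic.

## 3. THE SELECTED NUMBER OF KNOTS

We first locate the two choices relative to the breakpoint.

THEOREM 1. *Under (A1)–(A3) the following statements hold, with convergence in probability.*

*(a) For GCV, if (A4) also holds, then $\hat K/K_0\to1$ and $\hat K_q^{2q}=O_P(K_0^{q-m})$. Moreover*
$$\frac{L(\hat K,\hat\lambda)}{\inf_{K\le n^\gamma,\lambda}EL(K,\lambda)}\to1,\qquad \inf_{K\le n^\gamma,\lambda}EL(K,\lambda)=\frac{2m+1}{2m}\sigma^2K_0+O(1).$$

*(b) For REML, $\hat K/K_1\to1$ and $\hat\lambda/K_1\to\sigma^2/J(f)$, so that $\hat K_q\to0$. Moreover*
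$$L(\hat K,\hat\lambda)=\{1+o_P(1)\}\frac{\sigma^2K_0}{2m}\,a_1^{2m/(2m+1)}.$$

Thus the condition $K_q<1$ need not be imposed, since joint minimization enforces it. The efficiency in (a) is of the kind established by Li (1987).

For smoothing splines, likelihood yields the rate $n^{-2q/(2q+1)}$ even for smoother functions (Wahba, 1985). Part (b) shows that letting it also choose $K$ improves the rate of $L/n$ to exactly $(\log n/n)^{2m/(2m+1)}$.

Our main result concerns the fluctuations. Let $\mathcal N(\mu,\tau^2)$ be the law on the integers with probabilities proportional to $\exp\{-(K-\mu)^2/(2\tau^2)\}$.

THEOREM 2. *Assume (A1)–(A3), and (A4) in the case of GCV. For either criterion, the total variation distance between the law of $\hat K$ and $\mathcal N(K_*,\tau^2)$ tends to zero, where*
$$\tau^2=\frac{2K_*^{3/2}}{(2m+1)a}\Big(\frac{\omega+a/m}{3\log K_*}\Big)^{1/2}. \tag{1}$$

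For cross-validation the relative error of $\hat K$ has order $(K_0\log K_0)^{-1/4}$. For linear splines this is $n^{-1/20}(\log n)^{-1/4}$. A cross-validated bandwidth with the same mean squared error rate has relative error $n^{-1/10}$ (Härdle et al., 1988).

The source of the difference is that, by Lemma 2,
$$\mathrm{tr}\{(P_{K+1}-P_K)^2\}\sim2\omega K.$$
For nested spaces the left side would equal one.

## 4. SQUARED ERROR AFTER SELECTION

We compare the selected estimator with $L_0=L(\lfloor K_0\rfloor,0)$. Under (A4), the expectation of $L_0$ is within $O(1)$ of the smallest risk in Theorem 1.

Let $K_{\rm opt}$ minimize the unobservable loss $L(K,0)$ over $K\le n^\gamma$. Let $\tilde f$ be the least squares spline of degree $p+1$ on $\lceil n^{1/(2m+3)}\rceil$ equal intervals, and let $\tilde K$ minimize $\|P_KY-\tilde f\|$ over $K\le n^\gamma$.

THEOREM 3. *Under (A1)–(A3) the following statements hold, with convergence in probability.*

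*(a) For GCV, if (A4) also holds, then for every fixed integer $j$,*
$$\frac{L(\hat K+j,\hat\lambda)-L_0}{\sigma^2(3K_0\log K_0)^{1/2}}\to\begin{cases}\omega(\omega+1/m)^{-1/2},&j=0,\\0,&j\ne0.\end{cases}$$
*In particular, $\mathrm{pr}\{L(\hat K+1,\hat\lambda)<L(\hat K,\hat\lambda)\}\to1$.*

*(b) We have $\mathrm{pr}(\tilde K=K_{\rm opt})\to1$ and*
$$\frac{L(K_{\rm opt},0)-L_0}{\sigma^2(3K_0\log K_0)^{1/2}}\to-\omega^{1/2}.$$

For a bandwidth, the excess loss due to cross-validation is $O_P(1)$ on this scale (Härdle et al., 1988). For knots it diverges. The quantity $\|P_K\varepsilon\|^2$ lowers the criterion and raises the loss, and cross-validation finds a $K$ at which it is exceptionally large. Neighbouring values of $K$ do not share this excess.

Part (b) also contrasts with bandwidth selection, where the loss-optimal value can be estimated only slowly (Hall & Johnstone, 1992). Here it can be identified exactly. The pilot $\tilde f$ has a faster rate than the splines it compares, so (b) describes what is attainable within degree $p$.

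## 5. POINTWISE LIMIT LAWS

The usual mixed model interval is $\hat f(x)\pm z\hat\sigma\,\mathrm{se}(x)$. Here $z$ is a normal quantile, $\hat\sigma$ is a consistent estimator, and $\mathrm{se}^2(x)=N(x)(N^tN+\hat\lambda\Omega)^{-1}N(x)^t$.

Fix $x\in(0,1)$. If $x$ is irrational, let $\Theta$ be uniform on $[0,1)$. If $x$ has denominator $l$ in lowest terms, let $\Theta$ be uniform on $\{0,1/l,\ldots,(l-1)/l\}$. Let $Z$ be standard normal and independent of $\Theta$.

THEOREM 4. *Assume (A1)–(A3), and (A4) in the case of GCV. For either criterion, in distribution,*
$$\Big(\hat Kx\bmod1,\ \frac{\hat f(x)-f(x)+\hat K^{-m}g(x)B(\hat Kx)}{\sigma\,\mathrm{se}(x)}\Big)\to(\Theta,Z). \tag{2}$$

*(a) For GCV, in distribution,*
$$K_0^m\{\hat f(x)-f(x)\}\to-g(x)B(\Theta)+\{2mAw(\Theta)/\rho(x)\}^{1/2}Z.$$

*(b) For REML, $K_1^m\{\hat f(x)-f(x)\}\to-g(x)B(\Theta)$ in distribution. If $x$ is irrational and $g(x)\ne0$, the coverage of the usual interval tends to zero.*

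For deterministic $K$, bias and variance oscillate with the position of $x$ between the knots (Zhou et al., 1998). Selection randomizes that position and so produces a limit law. For irrational $x$ the law in (a) has mean zero, although there is no undersmoothing.

By (2), selection requires no adjustment of the standard error. Under either criterion, the interval recentred at $\hat f(x)+\hat K^{-m}\hat g(x)B(\hat Kx)$ has the nominal limiting coverage whenever $\hat g(x)-g(x)=o_P(a^{-1/2})$. Cattaneo et al. (2020) study such bias corrections for deterministic partitions.

## 6. DISCUSSION

Under our assumptions, both common criteria find the regime recommended by Claeskens et al. (2009), with different consequences. Cross-validation balances bias and variance and pays a second-order price for selection. Likelihood chooses too few knots, and the approximation bias eventually dominates the reported standard error.

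The results are asymptotic. Since $K_0$ grows slowly and extreme value approximations converge logarithmically, we make no claim about their accuracy in small samples. We have not treated knots at sample quantiles, the truncated polynomial penalty $q=p+1$, or joint cross-validation when (A4) fails.

## APPENDIX. TECHNICAL DETAILS

Both selections are invariant under rescaling of $Y$, so we take $\sigma=1$. Positive constants $c,C$ do not depend on $n$, $K$ or $\lambda$. The symbol $\tilde O$ allows an additional power of $\log n$. Bounds on random quantities hold uniformly over the stated ranges, on events with probability tending to one. The norm of $L_2[0,1]$ is $\|\cdot\|_2$.

We use the basis $M_j(x)=M(Kx-j)$, $-p\le j<K$, where $M$ is the cardinal B-spline of degree $p$. Put
$$G=KN^tN/n,\qquad k_K(x,y)=KN(x)G^{-1}N(y)^t,$$
so that $P_K$ has entries $k_K(x_i,x_j)/n$. Also put
$$b_K=f-P_Kf,\qquad U_K=\varepsilon^tP_K\varepsilon-K-p.$$
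We use the following standard results. The first three hold for $K\le n^\gamma$, for any $\gamma<1/2$.

(R1) Integration by parts bounds $|\int\varphi\,d(Q_n-Q)|$ by $d_n$ times the total variation of $\varphi$. Markov's inequality gives $\|u^{(l)}\|_2\le CK^l\|u\|_2$ for $u\in S_K$ and $l\le p$. Hence $\|u\|^2\asymp n\|u\|_2^2$ on $S_K$. By stability of the basis, the eigenvalues of $G$ lie in $[c,C]$.

(R2) There are local projectors onto splines that are bounded in the supremum norm (de Boor, 2001, Ch. XII). With (R1) they give, for $u^{(m)}\in L_2$ and $l\le p$,
$$\|(I-P_K)u\|\le Cn^{1/2}K^{-m}\|u^{(m)}\|_2,\qquad \|(u-P_Ku)^{(l)}\|_2\le CK^{l-m}\|u^{(m)}\|_2.$$

(R3) The inverse of a symmetric band matrix with spectrum in $[c,C]$ decays exponentially away from the diagonal (Demko, 1977). Thus $|\partial_y^lk_K(x,y)|\le CK^{l+1}e^{-cK|x-y|}$ for $l\le p$.

(R4) For a symmetric matrix $\Lambda$ and a vector $\mu$, with probability at least $1-4e^{-y}$,
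$$|\varepsilon^t\Lambda\varepsilon-\mathrm{tr}\Lambda+\mu^t\varepsilon|\le C\{(\|\Lambda\|_F+\|\mu\|)y^{1/2}+\|\Lambda\|_{\rm op}\,y\}.$$
This combines the Hanson–Wright inequality (Rudelson & Vershynin, 2013) with Hoeffding's inequality.

(R5) Let $\xi_k$ be jointly normal with mean zero, unit variance and correlations $|r_{kl}|\le\bar r<1$ for $k\ne l$. Then (Leadbetter et al., 1983, §4.2)
$$\Big|\mathrm{pr}(\xi_k\le y_k\text{ for all }k)-\prod_k\Phi(y_k)\Big|\le C_{\bar r}\sum_{k\ne l}|r_{kl}|\exp\Big\{-\frac{y_k^2+y_l^2}{2(1+|r_{kl}|)}\Big\}.$$

Five lemmas precede the proofs of the theorems. The leading term in (4) is that of Barrow & Smith (1978) and Zhou et al. (1998); we need an explicit remainder.

LEMMA 1. *Let $K\le n^{2/9}$ and $\delta_K(x)=K^{-1}+e^{-cK\min(x,1-x)}$. Then*
$$K^{-1}\{\rho(x)\rho(y)\}^{1/2}k_K(x,y)=W(Kx,Ky)+O\{\delta_K(x)e^{-cK|x-y|}\}, \tag{3}$$
$$K^mb_K(x)=g(x)B(Kx)+O\{\delta_K(x)\}, \tag{4}$$
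$$\sum_{j>q}\log s_j=K\log\frac{K^{2q}}n-K\int_0^1\log\frac{\rho\,\psi_m}{\psi_{m-q}}+O(\log n). \tag{5}$$

*Proof.* In this range $K^2d_n\to0$. Let $T$ be the bi-infinite Gram matrix of the integer translates of $M$. It is Toeplitz with positive symbol $\psi_m$, its inverse decays exponentially, and
$$W(u,v)=\sum_{j,l}M(u-j)(T^{-1})_{jl}M(v-l).$$

Put $\rho_j=\rho\{\max(j,0)/K\}$ and $(G_0)_{jl}=G_{jl}(\rho_j\rho_l)^{-1/2}$. Let $\mathcal E$ extend coefficient vectors by zeros. By (R1), the band matrix $\mathcal E^tT-G_0\mathcal E^t$ has entries $O(1/K)$, except in a bounded number of rows at each end, where they are $O(1)$. Now (3) follows from (R3) and the identity
$$G_0^{-1}-\mathcal E^tT^{-1}\mathcal E=G_0^{-1}(\mathcal E^tT-G_0\mathcal E^t)T^{-1}\mathcal E.$$

For (4), extend $f$ smoothly beyond $[0,1]$ and put $e_K(x)=K^{-m}g(x)B(Kx)$. For any $x_0$, the function $(x-x_0)^m/m!-K^{-m}B(Kx)$ is a spline of degree $p$ with knots $j/K$. By Taylor's theorem, $f-e_K$ therefore differs from such a spline by $O(K^{-m-1})$ within distance $C/K$ of $x_0$. Applying a local projector to $f-e_K$ gives $u\in S_K$ with $f-u=e_K+O(K^{-m-1})$ uniformly.

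The translates of $M$ sum to one and $B$ has mean zero, so $\int_{\mathbb R}MB=0$. Consequently $K\int M_j(f-u)\,dQ_n$ is $O(K^{-m-1})$ when the support of $M_j$ lies in $[0,1]$, and $O(K^{-m})$ otherwise. By (R3), $P_K(f-u)=O(K^{-m}\delta_K)$. This proves (4).

For (5), write $\Omega=K^{2q-1}\nabla^tG'\nabla$. Here $\nabla$ takes $q$th differences, and $G'$ is $K$ times the $L_2[0,1]$ Gram matrix of the basis of degree $p-q$. Then
$$\prod_{j>q}s_j=(K^{2q}/n)^{K+p-q}\det G'\,\det(\nabla G^{-1}\nabla^t).$$
Adjoining the first $q$ coordinate rows to $\nabla$ gives a unit triangular matrix. Jacobi's identity for complementary minors then gives
$$\det(\nabla G^{-1}\nabla^t)=\det(V^tGV)/\det G,$$
where the columns of $V$ span the kernel of $\nabla$ and the top block of $V$ is $I_q$. The entries of $V$ are $O(K^{q-1})$ and $V^tV\ge I_q$, so $\log\det(V^tGV)=O(\log n)$.

Each of $G_0$ and $G'$ differs from a Toeplitz section by $O(1)$ in trace norm, and all these matrices have spectra in $[c,C]$. For a positive trigonometric polynomial $\psi$, the section of size $l$ has log determinant $l\int_0^1\log\psi+O(1)$ (Grenander & Szegő, 1958). Together with $\sum\log\rho_j=K\int\log\rho+O(1)$, this proves (5). □

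LEMMA 2. *For $K,K'\le n^{2/9}$ and $j=K'-K$ with $|j|\le K/2$,*
$$\mathrm{tr}(P_KP_{K'})=K(1-\omega)+K\omega1_{\{j=0\}}+O(|j|+1), \tag{6}$$
$$b_K^tb_{K'}=nAK^{-2m}[r_j+O\{(|j|+1)/K\}]. \tag{7}$$
*Here $(r_j)$ is a fixed positive semidefinite sequence with $r_0=1$, $r_j=O(1/|j|)$ and $\bar r=\sup_{j\ne0}|r_j|<1$.*

*Proof.* Let $\varphi$ be Lipschitz, and let $F$ be Lipschitz and 1-periodic in each argument. Freezing $\varphi(x)$ and $jx$ on each knot interval gives
$$\int_0^1\varphi(x)F(Kx,K'x)\,dx=\int_0^1\!\!\int_0^1\varphi(x)F(u,u+jx)\,du\,dx+O\Big(\frac{|j|+1}K\Big). \tag{8}$$

The case $j=0$ of (6) is immediate. Otherwise the trace equals $\iint k_Kk_{K'}\,dQ_n\,dQ_n$. Replacing $Q_n$ by $Q$ costs $O(K^2d_n)$ by (R1) and (R3), and inserting (3) costs $O(1)$. Substitute $y=x+t/K$. Since $W$ and its first derivatives decay exponentially off the diagonal, the trace is
$$K\int_0^1F(Kx,K'x)\,dx+O(|j|),\qquad F(u,u')=\int_{\mathbb R}W(u,u+t)W(u',u'+t)\,dt.$$
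As $j$ is a nonzero integer, the double integral in (8) with $\varphi=1$ equals $\int_{\mathbb R}\bar W^2$, where $\bar W(t)=\int_0^1W(u,u+t)\,du$. The Fourier transform of $\bar W$ is $|\hat M|^2/\psi_m$. Plancherel's identity gives $\int\bar W^2=1-\omega$, which proves (6).

By (4), (R1) and (8), equation (7) holds with
$$r_j=A^{-1}\int_0^1g^2(x)\rho(x)\beta(jx)\,dx,\qquad \beta(\theta)=\int_0^1B(u)B(u+\theta)\,du.$$
The Fourier coefficients of $\beta$ are nonnegative, so $(r_j)$ is positive semidefinite. Since $\beta$ has mean zero and $g^2\rho$ is Lipschitz, $r_j=O(1/|j|)$. Finally, $|\beta|\le\beta(0)$ and $\beta$ is a nonconstant polynomial on $[0,1]$. Hence $|r_j|<1$ for each $j\ne0$. □

Since $f$ belongs to no $S_K$, (7) also gives
$$\|b_K\|^2\asymp nK^{-2m}\qquad(K\le n^{2/9}). \tag{9}$$

LEMMA 3. *Let $K\le n^\gamma$, $t=\lambda/n$ and $h=\max(K^{-1},t^{1/(2q)})$. Then $s_j\le Cj^{2q}/n$ and $\mathrm{tr}(H^2)\ge c/h$. Under (A4) there is $h_0>0$ such that, for $h\le h_0$,*
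$$\|(P_K-H)f\|^2\asymp nt^2h^{1-2q}. \tag{10}$$

*Proof.* Select knots forming $\min(j,K)$ intervals of comparable length. They define a subspace of dimension at least $j$ on which $J(u)\le Cj^{2q}\|u\|^2/n$. The minimax principle gives the bound on $s_j$, and the bound on $\mathrm{tr}(H^2)$ follows.

Put $|u|_t^2=\|u\|^2/n+tJ(u)$. On $S_K$ this is equivalent to $\|u\|_2^2+h^{2q}J(u)$, by (R1). Let $\nu_j=ns_j$, and let $\theta_j$ be the coefficients of $P_Kf$ in an eigenbasis that is orthonormal in $L_2(Q_n)$. Define
$$\Psi(t)=\sup_{u\in S_K}\frac{J(P_Kf,u)^2}{|u|_t^2}=\sum_j\frac{\theta_j^2\nu_j^2}{1+t\nu_j}.$$

Sobolev's inequality on intervals of length comparable to $h$ gives
$$\|u^{(q-1)}\|_\infty\le Ch^{1/2-q}|u|_t,\qquad\|u^{(q-1)}\|_2\le Ch^{1-q}|u|_t.$$
By (R2), $J(b_K)^{1/2}\le Ch$. One integration by parts therefore yields
$$J(P_Kf,u)=\big[f^{(q)}u^{(q-1)}\big]_0^1+O(h^{1-q}|u|_t).$$
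Thus $\Psi(t)\le Ch^{1-2q}$. For the reverse bound suppose that $f^{(q)}(0)\ne0$, the other case being symmetric. Take $u(x)=(1-x/\kappa)_+^p$ with a knot $\kappa\in[h,2h]$. Then $|u|_t\asymp h^{1/2}$ and $|u^{(q-1)}(0)|\asymp h^{1-q}$. Hence, for small $h$,
$$t\Psi(t)\asymp th^{1-2q}=\min(tK^{2q-1},t^{1/(2q)}).$$

The left side of (10) equals $nt^2\{t\Psi(t)\}'$, and $\{t\Psi(t)\}'\le\Psi(t)$. By the last display there is a constant $C_1$ such that $C_1t\Psi(C_1t)\ge2t\Psi(t)$ for sufficiently small $h$. Since $t\Psi(t)$ is concave, $\{t\Psi(t)\}'\ge\Psi(t)/C_1$. □

The next lemma uses the smooth maximum method of Chernozhukov et al. (2013). For normal errors it is a special case of the approach of Koike (2019).

LEMMA 4. *Let $F_k=\varepsilon^t\Lambda_k\varepsilon-\mathrm{tr}\Lambda_k+\mu_k^t\varepsilon$ for at most $n$ indices $k$, with $\Lambda_k$ symmetric. Suppose that, uniformly in $k$, the rows of $\Lambda_k$ and the entries of $\mu_k$ have norm $O(n^{-1/2})$, and*
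$$\|\Lambda_k\|_{\rm op}+\sum_i(\Lambda_k)_{ii}^2=O(n^{-c}).$$
*Let $\xi$ be centred normal with covariances $2\mathrm{tr}(\Lambda_k\Lambda_l)+\mu_k^t\mu_l+O(n^{-c})$, and put $\eta=1/\log n$. Then, uniformly in $(y_k)$,*
$$\mathrm{pr}\{\max_k(\xi_k-y_k)\le-\eta\}-o(1)\le\mathrm{pr}\{\max_k(F_k-y_k)\le0\}\le\mathrm{pr}\{\max_k(\xi_k-y_k)\le\eta\}+o(1).$$

*Proof.* With $\alpha=2\eta^{-1}\log n$, the function $\alpha^{-1}\log\sum_ke^{\alpha(z_k-y_k)}$ exceeds $\max(z_k-y_k)$ by at most $\eta/2$. Compose it with a smooth step falling from one at $\eta/2$ to zero at $\eta$, and call the result $\varphi(z)$. The absolute values of its partial derivatives of orders one to three have sum $\tilde O(1)$. It suffices to show that $E\varphi(F)-E\varphi(\xi)\to0$.

By (R4), deleting the diagonals of the $\Lambda_k$ changes $E\varphi(F)$ by $o(1)$. Then $F_k$ is affine in each $\varepsilon_i$, with a slope that is independent of $\varepsilon_i$ and has sub-Gaussian norm $O(n^{-1/2})$. Replace the errors one at a time by standard normal variables. By Taylor's formula each replacement costs $\tilde O(n^{-3/2})$. We may thus assume normal errors and restore the diagonals.

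Gaussian integration by parts gives, for smooth $\chi$,
$$E\{F_k\chi(F)\}=\sum_lE\{\Gamma_{kl}\partial_l\chi(F)\},\qquad\Gamma_{kl}=(\Lambda_k\varepsilon+\mu_k)^t(2\Lambda_l\varepsilon+\mu_l).$$
Take $\xi$ independent of $F$ and differentiate $E\varphi\{s^{1/2}F+(1-s)^{1/2}\xi\}$ in $s$. This gives
$$|E\varphi(F)-E\varphi(\xi)|\le\tilde O(1)\,E\max_{k,l}|\Gamma_{kl}-\mathrm{cov}(\xi_k,\xi_l)|.$$
Since $\|\Lambda_k\Lambda_l\|_F+\|\Lambda_k\mu_l\|=O(n^{-c})$, the right side tends to zero by (R4). □

Define the deterministic parts of the two criteria by
$$D_0(K)=nAK^{-2m}+K,\qquad D_1(K)=nAK^{-2m}+K\Big(\log\frac{c_0n}{K^{2q+1}}+2q+1\Big).$$
Write $D$ for either, so that $D'(K_*)=0$. Let $\mathcal I$ be the integers in $[cK_*,CaK_*]$, for any fixed $c<1<C$. Let $\mathcal K$ be the integers within $K_*^{3/4}\log n$ of $K_*$. Averages over $\mathcal K$ are denoted by $\bar U$ and $\bar P$.

LEMMA 5. *Let $X_K=U_K-2b_K^t\varepsilon$ and $v=2K_*(\omega+a/m)$, and let $K^\circ$ minimize $D(K)-X_K$ over $\mathcal I$. Then:*

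*(i) the law of $K^\circ$ is within $o(1)$ of $\mathcal N(K_*,\tau^2)$ in total variation;*

*(ii) with probability tending to one, every other value of $D(K)-X_K$ exceeds the minimum by more than $K_*^{1/3}$;*

*(iii) $X_{K^\circ}-\bar U=\{1+o_P(1)\}(\tfrac32v\log K_*)^{1/2}$.*

*For $D=D_0$ the same holds with $X_K=-U_K$, on replacing $\bar U$ by $-\bar U$ and omitting $a/m$ from $v$ and (1).*

*Proof.* On $\mathcal I$, (R4) and (9) give $|X_K|\le C(aK_*\log n)^{1/2}$. Differentiation gives
$$D(K)-D(K_*)\ge ca\min\{(K-K_*)^2/K_*,\,K_*\}.$$
Hence all values within $K_*^{1/3}$ of the minimum are attained in $\mathcal K$.

On $\mathcal K$, minimizing $D(K)-X_K$ amounts to maximizing $Z_K-d(K)$, where
$$Z_K=\frac{X_K-\bar U}{v^{1/2}},\qquad d(K)=\frac{D(K)-D(K_*)}{v^{1/2}}=\{1+o(1)\}\frac{(2m+1)a(K-K_*)^2}{2K_*v^{1/2}}.$$
By (6),
$$\mathrm{tr}\{(P_K-\bar P)(P_{K'}-\bar P)\}=K_*\{\omega1_{\{K=K'\}}+O(n^{-c})\}.$$
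In view of this and (7), the normal counterpart of the pair $(U_K-\bar U,\,-2b_K^t\varepsilon)$ is
$$\big((2\omega K_*)^{1/2}\zeta_K,\ (2aK_*/m)^{1/2}\zeta_K'\big). \tag{11}$$
Here $\zeta$ is standard white noise, and $\zeta'$ is an independent stationary sequence with covariances $r_j$. The remaining conditions of Lemma 4 follow from $(P_K)_{ii}\le CK/n$ and $|b_K(x)|\le CK^{-m}$. Thus Lemma 4 applies to $(Z_K)$.

Put $\bar\Phi=1-\Phi$ and define $u$ by $\sum_{\mathcal K}\bar\Phi\{u+d(K)\}=1$. Both $|\mathcal K|$ and the number of $K$ with $d(K)\le1$ are $K_*^{3/4+o(1)}$. Hence $u^2\sim\frac32\log K_*$, and
$$u\,d(K)=\{1+o(1)\}(K-K_*)^2/(2\tau^2).$$
Let $\pi$ be the law $\mathcal N(K_*,\tau^2)$. Use Mills' ratio for $|K-K_*|=O(\tau)$, and the bound $\bar\Phi(u+d)\le e^{-ud}\bar\Phi(u)$ for the tails. This gives, for every fixed $y$,
$$\sum_{K\in\mathcal K}\big|\bar\Phi\{u+d(K)+y/u\}-e^{-y}\pi(K)\big|\to0. \tag{12}$$

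At such thresholds the error in (R5) is at most
$$C|\mathcal K|\log|\mathcal K|\cdot|\mathcal K|^{-2/(1+\bar r)+o(1)},$$
which tends to zero. The shift $\eta$ in Lemma 4 is $o(1/u)$.

For $\mathcal B\subset\mathcal K$ put $T_{\mathcal B}=u[\max_{\mathcal B}\{Z_K-d(K)\}-u]$. Along any sequence of sets with $\pi(\mathcal B)\to\alpha$, (12) now yields
$$\mathrm{pr}(T_{\mathcal B}\le y,\ T_{\mathcal K\setminus\mathcal B}\le y')\to\exp\{-\alpha e^{-y}-(1-\alpha)e^{-y'}\}.$$
Thus $T_{\mathcal B}-T_{\mathcal K\setminus\mathcal B}$ converges to a logistic variable centred at $\log\{\alpha/(1-\alpha)\}$, which is infinite if $\alpha$ is zero or one. This limit is positive with probability $\alpha$ and has no atom at zero. Passing to subsequences gives $\sup_{\mathcal B}|\mathrm{pr}(K^\circ\in\mathcal B)-\pi(\mathcal B)|\to0$, which is (i).

In the same way, for $\eta_n=uK_*^{1/3}v^{-1/2}\to0$,
$$\sup_{\mathcal B}\mathrm{pr}(|T_{\mathcal B}-T_{\mathcal K\setminus\mathcal B}|\le\eta_n)\to0.$$
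Choose $\mathcal B$ by independent fair coin tosses. It separates the best and second-best indices with probability one half, so (ii) follows.

Finally, $T_{\mathcal K}=O_P(1)$, and $d(K^\circ)=o_P(1)$ by (i). This gives (iii). For $X_K=-U_K$, omit the second component of (11). □

*Proof of Theorems 1 and 2.* For each $K$, take a grid of $\lambda$ on which $\mathrm{tr}H$ changes in steps of at most $n^{-3}$. Since $H$ is monotone in $\lambda$, this gives an $n^{-3}$-net in trace norm, of polynomial size. By (R4), simultaneously for all $K$, all $\lambda$ and $l=1,2$,
$$\begin{aligned}|\varepsilon^tH^l\varepsilon-\mathrm{tr}(H^l)|&\le C[\{\mathrm{tr}(H^2)\log n\}^{1/2}+\log n],\\ |\varepsilon^t(I-H)^lf|&\le C\{\|(I-H)f\|+1\}(\log n)^{1/2}.\end{aligned} \tag{13}$$
Also $\|\varepsilon\|^2=n+\tilde O(n^{1/2})$, and $\|(I-P_K)Y\|^2\ge\|\varepsilon\|^2-Cn^\gamma$ for all candidate $K$. By (7), on $\mathcal I$,
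$$\|(I-P_K)Y\|^2-\|\varepsilon\|^2=nAK^{-2m}-K-X_K+O(a). \tag{14}$$

We show for each criterion that
$$\hat K\in\mathcal I,\qquad D(\hat K)-X_{\hat K}\le\min_{\mathcal I}\{D(K)-X_K\}+\tilde O(1). \tag{15}$$
Lemma 5 then gives $\mathrm{pr}(\hat K=K^\circ)\to1$. This proves Theorem 2 and $\hat K/K_*\to1$.

*Cross-validation.* Put
$$\mathcal C(K,\lambda)=\|(I-H)Y\|^2+2\mathrm{tr}H-\|\varepsilon\|^2,$$
$$R(K,\lambda)=EL(K,\lambda)=\|b_K\|^2+\|(P_K-H)f\|^2+\mathrm{tr}(H^2).$$
The residual sum of squares is $n+\tilde O(n^{1/2})$ at the points $(K,0)$ with $K\in\mathcal I$. By comparison with these points, the same holds at the minimizer. Since $\gamma<1/2$, at all these points $\mathrm{GCV}=\|\varepsilon\|^2+\mathcal C+o(1)$.

By (13), $\mathcal C=R+O\{(R\log n)^{1/2}+\log n\}$. Therefore $R(\hat K,\hat\lambda)\le CK_0$.

Consider any pair with $R\le CK_0$. By (9), $K\ge cK_0$, and by Lemma 3, $h\ge c/K_0$. If $h=t^{1/(2q)}$, then (10) and monotonicity in $t$ give
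$$R\ge cn\min(h,h_0)^{2q+1}\ge cK_0^{2(m-q)}\ge cK_0^2,$$
a contradiction. Hence $h=1/K$ and $K\in\mathcal I$.

Put $z=n^{1/2}tK^{q-1/2}$, so that $\|(P_K-H)f\|\asymp z$. Since $n\ge cK^{2q+3}$,
$$\|(P_K-H)\varepsilon\|\le CtK^{2q+1/2}=o(z),\qquad\mathrm{tr}(P_K-H)\le CtK^{2q+1}\le Cz.$$
It follows that
$$\mathcal C(K,\lambda)-\mathcal C(K,0)=\|(P_K-H)Y\|^2-2\mathrm{tr}(P_K-H)\ge cz^2-Cz.$$
Thus $z=O(1)$ at the minimizer, and (15) follows from (14). Also $\hat K_q^{2q}=t\hat K^{2q}=O(K_0^{q-m})$.

Likewise $R(K,\lambda)-R(K,0)\ge cz^2-Cz$, so $\inf R=D_0(K_0)+O(1)$.

For fixed $j$, the same bounds give $\|(P_K-H)Y\|=O(1)$ at $(\hat K+j,\hat\lambda)$. Hence
$$L(\hat K+j,\hat\lambda)=D_0(\hat K+j)+U_{\hat K+j}+O(K_0^{1/2}). \tag{16}$$
This completes Theorem 1(a).

*Likelihood.* Put $\Delta=Y^t(I-H)Y-\|\varepsilon\|^2$, and let $\ell$ be the sum in REML. Whenever $|\Delta|\le Cn^\gamma$,
$$\mathrm{REML}=(n-q)\log\|\varepsilon\|^2+\Delta+\ell+o(1). \tag{17}$$

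First let $K\in\mathcal I$ and $0<\lambda\le CK_1\log n$. Then $\lambda s_{K+p}=\tilde O(K_1^{-2})$ by Lemma 3. Also $J(P_KY)=J(f)+\tilde O(K_1^{-1})$ by (R1), (R2) and (13). Consequently
$$Y^t(P_K-H)Y=\lambda J(f)+\tilde O(1),\qquad\ell=-\sum_{j>q}\log(\lambda s_j)+o(1).$$
Put $y=\lambda J(f)/(K+p-q)$. From (5) and (14),
$$\Delta+\ell=D_1(K)-X_K+(K+p-q)(y-1-\log y)+\tilde O(1). \tag{18}$$

We now show that the minimizer lies in this range. At $K=\lfloor K_1\rfloor$ and $y=1$, expression (18) is $O(K_1\log n)$. Since $\ell\ge0$, the minimizer has $-Cn^\gamma\le\Delta\le CK_1\log n$, so (17) applies to it.

Using $-\log(1-s)-s\ge s^2/2$, we have
$$E\Delta+\ell\ge f^t(I-H)f+\mathrm{tr}(H^2)/2-2q.$$
By (13), both $f^t(I-H)f$ and $\mathrm{tr}(H^2)$ are therefore $O(K_1\log n)$ at the minimizer. In particular, $\hat K\ge cK_1$ by (9).

A function with small penalty is uniformly close to a polynomial of degree below $q$, and $f$ is not such a polynomial. Hence
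$$f^t(I-H)f=\min_{u\in S_K}\{\|f-u\|^2+\lambda J(u)\}\ge c\min(n,\lambda),$$
and so $\hat\lambda\le CK_1\log n$. Then $(n/\hat\lambda)^{1/(2q)}\ge cK_1^{m/q}$, which is of larger order than $K_1\log n$. The bound on $\mathrm{tr}(H^2)$ and Lemma 3 force $\hat K\le CK_1\log n$.

Thus (18) holds at the minimizer. It gives (15) and $y\to1$. Finally,
$$\|(P_K-H)Y\|^2\le\lambda^2s_{K+p}J(P_KY)\to0.$$
Hence $L(\hat K,\hat\lambda)=\|b_{\hat K}\|^2+O(K_1)=\{1+o_P(1)\}a_1K_1/(2m)$, which completes Theorem 1(b). □

*Proof of Theorem 3.* For (a), use $Z_K$, $u$ and $v$ from Lemma 5. Put $\vartheta=\omega/(\omega+1/m)$ if $j=0$, and $\vartheta=0$ otherwise. Define
$$V_K=v^{-1/2}(U_{K+j}-\bar U)-\vartheta Z_K.$$
In (11), the counterparts of $Z_K$ and $V_K$ are uncorrelated, with variances one and at most one. For fixed $\alpha>0$, Lemma 4 and a union bound give
$$\max_{\mathcal K}(Z_K\pm\alpha V_K)\le\{(1+\alpha^2)^{1/2}+o(1)\}u.$$
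Since $Z_{\hat K}/u\to1$, we obtain $|V_{\hat K}|/u\le\alpha/2+o_P(1)$. As $\alpha$ is arbitrary,
$$U_{\hat K+j}-\bar U=\{\vartheta+o_P(1)\}\{3(\omega+1/m)K_0\log K_0\}^{1/2}.$$
Moreover $D_0(\hat K+j)-D_0(K_0)=O_P(\tau^2/K_0)=o_P(K_0^{1/2})$, and $L_0=D_0(K_0)+\bar U+O_P(K_0^{1/2})$. Now (a) follows from (16).

For (b), (9) and (13) show that $L(K,0)\le CK_0$ forces $K\in\mathcal I$. There $L(K,0)=D_0(K)+U_K+O(1)$. The last assertion of Lemma 5 gives the limit for $L(K_{\rm opt},0)$.

Put $k=\lceil n^{1/(2m+3)}\rceil$ and $e=\tilde f-f$. By (R1) and (R2) in degree $p+1$, we have $\|e\|^2=O(k)$ and $\|e^{(m)}\|_2=O(1/k)$. In particular $L(\tilde K,0)\le CK_0$, so $\tilde K\in\mathcal I$. Next,
$$\|P_KY-\tilde f\|^2=L(K,0)+\|e\|^2-2e^t\varepsilon+2(b_K+\varepsilon)^t(I-P_K)e.$$
On $\mathcal I$, the vector $(I-P_K)e$ has norm $O(K_0^{1/2}/k)$ by (R2). It lies in a deterministic space of dimension $O(k)$, and the projection of $\varepsilon$ onto that space has norm $O(k^{1/2})$ by (R4).

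The last term is therefore $O(K_0/k)=O(K_0^{2/7})$. The two terms before it do not depend on $K$. By Lemma 5(ii), $\tilde K=K_{\rm opt}$ with probability tending to one. □

*Proof of Theorem 4.* Write $K=\hat K$, $t=\hat\lambda/n$ and $k_x=k_K(x,\cdot)$. The normal equations give
$$\hat f(x)-\hat f_{K,0}(x)=-tJ(\hat f,k_x).$$
For both criteria, the preceding proofs give $t=O(K^{-q-m})$ and $J(\hat f-f)^{1/2}=O(K^{q-m})$. By (R3), $J(k_x)^{1/2}=O(K^{q+1/2})$. Since $x$ is interior, one integration by parts gives $J(f,k_x)=O(K^{q-1})$. With (4), this yields
$$\hat f(x)-f(x)=-K^{-m}g(x)B(Kx)+\frac1n\sum_ik_K(x,x_i)\varepsilon_i+O(K^{-m-1/2}). \tag{19}$$
Since $\hat\lambda s_{K+p}\to0$, (3) gives
$$\mathrm{se}^2(x)\sim\frac{k_K(x,x)}n\sim\frac{2mAw(Kx)}{a\rho(x)K_*^{2m}}. \tag{20}$$
The remainder in (19) is thus negligible relative to $\mathrm{se}(x)$.

Let $\mathcal J=\{i:|x_i-x|\le(\log n)^2/K_*\}$. By (R3), restricting the sum in (19) to $\mathcal J$ changes it by less than any power of $1/n$.

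The terms of $X_K$ that involve an index in $\mathcal J$ consist of a centred quadratic form and a linear form. Their squared coefficient norms are bounded by $2\sum_{\mathcal J}(P_K)_{ii}$ and $4\sum_{\mathcal J}b_K(x_i)^2$, and both are $\tilde O(1)$ on $\mathcal I$. By (R4), replacing the errors in $\mathcal J$ by independent copies changes every $X_K$ by $\tilde O(1)$.

Let $K^\dagger$ be the minimizer in Lemma 5 computed after this replacement. By Lemma 5(ii), $\mathrm{pr}(\hat K=K^\dagger)\to1$. By construction, $K^\dagger$ is independent of the original errors in $\mathcal J$.

Given $K^\dagger$, the restricted sum has variance asymptotic to $k_K(x,x)/n\asymp K/n$, and its weights are $O(K/n)$. Lindeberg's theorem therefore applies, uniformly over $K^\dagger\in\mathcal K$.

Since $\tau\to\infty$, Lemma 5(i) gives $E\exp(2\pi ilK^\dagger x)\to0$ for every integer $l$ such that $lx$ is not an integer. Hence $K^\dagger x\bmod1$ converges to $\Theta$. This proves (2), and the limits in (a) and (b) follow from (20).

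For REML, $K_1^m\,\mathrm{se}(x)\to0$ because $a_1\to\infty$. If $x$ is irrational and $g(x)\ne0$, then $g(x)B(\Theta)\ne0$ almost surely. The coverage therefore tends to zero. □
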